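# On Exact Poisson Moments and Probabilities in Models for Dependent Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson node-conditionals with log-linear rates admit a joint distribution only if no edge weight is positive. The truncated, quadratic and sublinear Poisson graphical models allow positive weights, but they alter both the conditional probabilities and the conditional moments. We ask how much of the Poisson conditional can be kept exactly, among distributions whose support is a product set containing zero.

For probabilities, the graph is an obstruction. A finitely supported Markov random field that reproduces even the conditional probability of a zero must have a chordal graph. On a chordal graph, any finite number of probabilities can be reproduced, for generic weights and suitably small rates.

For moments, there is a sharp threshold. For each $m\ge2$, we give a necessary and sufficient condition, independent of $m$, for the first $m$ conditional moments to be exactly attainable once the counts are scaled up. With bounded degrees and finitely many parameter values, counts of order $p\log p$ suffice for $p$ variables. The distribution is explicit and exponentially close to the truncated model, though it need not be Markov. Finally, for suitable small weights of arbitrary signs, every graph carries a pairwise Markov random field with $m$ exact moments.

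## 1 Introduction

A natural way to build a Markov random field (MRF) for counts is to let each variable follow a Poisson regression on its neighbors. Besag [1] showed that these regressions have a joint distribution only when no edge weight is positive. Counts in genomics, text and spatial statistics are often positively dependent, so much subsequent work has sought to weaken the Poisson requirement.

Kaiser and Cressie [2] proposed keeping the Poisson probabilities below a cutoff and placing the remaining mass at the cutoff. Yang, Ravikumar, Allen and Liu [3] showed that these Winsorized conditionals are incompatible. They introduced three valid alternatives: the truncated Poisson graphical model (TPGM), and quadratic and sublinear models. Later constructions use square-root statistics [4, 5] or bounded transformations [6], or require Poisson marginals instead [7]; see [8] for a review.

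A second line of work keeps the regressions and forgoes a joint distribution. An example is the local Poisson graphical model [9], whose relation to joint models is raised in [3, Appendix A]. Between the two approaches lies specification by conditional moments [10]. Wesołowski [11] identifies the bivariate Besag model from one Poisson conditional and the opposite regression function. Lu and Sun [12] show that *linear* conditional means admit many more count distributions than the corresponding parametric conditionals do. We know of no earlier joint distribution with a positive weight whose conditional means and variances are exactly those of Besag's specification.

Our contributions are as follows. We first allow the mass above a cutoff to be placed anywhere in a finite set. (1) We show that exact Poisson probabilities then force the graph of an MRF to be chordal. (2) We show that every chordal graph supports them, for generic weights and suitable intercepts. We then turn to moments. (3) Our main result determines, on every graph and up to a rescaling of the counts, the parameters for which $m\ge2$ conditional moments can be exactly Poisson. The construction is a sum over acyclic digraphs and does not impose the Markov property. (4) For specially chosen small weights, we obtain exact moments in a pairwise MRF on every graph.

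## 2 Poisson Graphical Models & Exact Probabilities

Let $G=(V,E)$ have $p$ nodes and maximum degree at most $d$, and let $N(s)$ be the neighborhood of $s$. A parameter $\theta$ consists of intercepts $\theta_s$ and symmetric weights $\theta_{st}$ that are nonzero exactly on $E$. Put

$$\lambda_s(x)=\exp\Big\{\theta_s+\sum_{t\in N(s)}\theta_{st}x_t\Big\},\qquad \pi(x)=\frac{\exp\{\sum_s\theta_sx_s+\sum_{\{s,t\}\in E}\theta_{st}x_sx_t\}}{\prod_s x_s!}.$$

Besag's model is proportional to $\pi$ whenever $\pi$ is summable. The TPGM, written $P_{\rm T}$, is $\pi$ normalized on a box $\mathcal X=\prod_s\{0,\dots,R_s\}$.

Throughout, a *count distribution* has support $\prod_sS_s$ with $0\in S_s\subseteq\{0,1,2,\dots\}$. This is the positivity condition used in [1]. Write $(k)_a=k(k-1)\cdots(k-a+1)$, with $(k)_0=1$. We study two requirements, each imposed at every node and for every configuration in the support:

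$$P(X_s=k\mid X_{V\setminus s})=e^{-\lambda_s(X)}\lambda_s(X)^k/k!\qquad(0\le k<m),\tag{$W_m$}$$

$$\mathbb E[(X_s)_a\mid X_{V\setminus s}]=\lambda_s(X)^a\qquad(1\le a\le m).\tag{$M_m$}$$

Under $(W_m)$, the variable $\min(X_s,m)$ is conditionally Winsorized Poisson. Under $(M_m)$, the first $m$ conditional moments are Poisson.

### 2.1 An Obstruction to Every Truncation

Theorem 1 of [3] fixes one rule for the overflow mass and allows arbitrary rates. We fix log-linear rates and allow every rule with finite support. Let $n_s=|S_s|$. For $A\subseteq N(s)$, let $k_A$ be the number of values that $\sum_{t\in A}\theta_{st}x_t$ takes on the support.

**Theorem 1.** *Let $P$ be a finitely supported count distribution that is Markov with respect to $G$ and satisfies $(W_1)$. If $A,B\subseteq N(s)$ are nonempty, disjoint and joined by no edge, then*

$$n_s>\min(k_A,k_B).$$

*Consequently $G$ is chordal. If $P$ factorizes over the nodes and edges of $G$, then $G$ is a forest.*

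In particular, on a square grid no truncated MRF has the Poisson probability of zero at every site, whatever the signs and sizes of the weights.

### 2.2 A Construction on Chordal Graphs

**Theorem 2.** *Let $G$ be chordal and $m\ge1$. Suppose that at each node the incident weights are linearly independent over $\mathbb Q$. Then there are intercepts, a box $\mathcal X$, and a distribution with support $\mathcal X$ that is Markov with respect to $G$ and satisfies both $(W_m)$ and $(M_m)$.*

The weights may have any signs and sizes. The intercepts are taken sufficiently negative, one after another. There is no conflict with [3, Theorem 1], because the overflow occupies several values and the neighbors distinguish between them.

Together, the two theorems show that a finitely supported MRF satisfying $(W_m)$ exists for some parameter with positive weights **if and only if $G$ is chordal**. A pairwise one exists if and only if $G$ is a forest.

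## 3 A Class of Distributions with Exact Poisson Moments

A change of base measure cannot give the TPGM even one exact moment. Suppose that $P(x)\propto e^{\sum\theta_{st}x_sx_t}\prod_sh_s(x_s)$ has support $\mathcal X$, and let $s$ be a non-isolated node with the smallest $R_s$. Under $(M_1)$, the polynomial $\sum_kh_s(k)(k-e^{\theta_s}z)z^k$ vanishes at $z=0$ and at every value of $\exp(\sum_t\theta_{st}x_t)$. That gives at least $R_s+2$ roots, although the degree is $R_s+1$. The interactions themselves must therefore change.

### 3.1 A Sharp Threshold

Write $\theta_{st}^+=\max(\theta_{st},0)$. Call $\theta$ *subcritical* if some $r\in(0,\infty)^p$ satisfies

$$\exp\Big\{\theta_s+\sum_{t\in N(s)}\theta_{st}^+r_t\Big\}<r_s\qquad\text{for all }s.\tag{1}$$

**Proposition 1.** *If a count distribution satisfies $(M_2)$, then $S_s$ is finite at every node incident to a positive weight, and $\theta$ is subcritical.*

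So two exact moments already force truncation. Our main result is that, for large counts, subcriticality is the only obstruction to any finite number of moments. For $L>0$, let $\theta^L$ have intercepts $\theta_s+\log L$ and weights $\theta_{st}/L$. Its rates are $L\lambda_s(x/L)$, so it describes the same regressions with counts scaled by $L$.

**Theorem 3.** *For every graph, every parameter $\theta$ and every $m\ge2$, the following are equivalent:*

*(a) $\theta$ is subcritical.*

*(b) For some $L>0$, a count distribution satisfies $(M_m)$ with parameter $\theta^L$.*

*(c) For all sufficiently large $L$, such a distribution exists.*

*Moreover, if $r$ satisfies (1) and $L\ge Cp\log(2p)$, the distribution $P$ can be chosen with support $\mathcal X=\prod_s\{0,\dots,\lfloor Lr_s\rfloor\}$ and with*

$$\max_{x\in\mathcal X}\left|\frac{P(x)}{P_{\rm T}(x)}-1\right|\le e^{-cL}.\tag{2}$$

*Here $P_{\rm T}$ has parameter $\theta^L$. The constants $c,C>0$ depend only on $m$, $d$ and the set of values taken by the $\theta_s$, $\theta_{st}$ and $r_s$.*

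We do not assert that $P$ is Markov. Its first $m$ conditional moments depend only on neighbors, and by (2) its full conditionals are exponentially close to those of an MRF.

Sufficiency follows from the next statement, which also covers small counts.

**Proposition 2.** *Fix $m$, $d$, $A>1$ and a finite set $\mathcal W\subset\mathbb R$. There are $c,C>0$ with the following property. Suppose that $L\ge Cp\log(2p)$, that $L\theta_{st}\in\mathcal W$ on every edge, and that*

$$R_s\le AL,\qquad 1/A\le\lambda_s(x)\le R_s-L/A\qquad(s\in V,\ x\in\mathcal X).$$

*Then some distribution with support $\mathcal X$ satisfies $(M_m)$ and (2), both with parameter $\theta$.*

The distribution is proportional to

$$f(x)=\sum_{D}\sum_{j,a}\pi(j)\prod_{s\in V}\Big[(j_s)_{a_s}\,\mathbb I(j_s\le R_s+a_s)\,\nu_{s,j_s,a_s}(x_s)\Big]\prod_{(s\to t)\in D}\Big(e^{a_s\theta_{st}(x_t-j_t)}-1\Big).\tag{3}$$

Here $j$ ranges over $\mathcal X^+=\prod_s\{0,\dots,R_s+m\}$, and $a$ ranges over $\{0,\dots,m\}^V$. The set $D$ ranges over all sets of arcs along edges of $G$ that contain no directed cycle, where two opposite arcs count as a cycle. The functions $\nu$ are signed interpolation weights, defined in Appendix B.4.

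Each $\nu_{s,j,a}$ contributes to the $a$-th factorial moment and to no other moment of order at most $m$. We can therefore cut off the $a$-th moment at $R_s+a$, which makes it exact. Moving node $t$ from $j_t$ to $x_t$ disturbs the rate of a neighbor $s$, and the arc $s\to t$ repairs this disturbance. The arc factors are of the kind used in Mayer expansions. Excluding directed cycles preserves the moment identities and cancels every correction that does not involve the boundary.

### 3.2 A Pairwise Model on Every Graph

For exact probabilities, pairwise MRFs with finite support are confined to forests. Exact moments impose no such restriction. By Vizing's theorem [13], the edges of $G$ can be colored with $d+1$ colors so that each color class is a matching.

**Theorem 4.** *Fix $m$, $d$ and a finite set $\mathcal T\subset\mathbb R$. There are an integer $R$ and numbers $\tau_1,\dots,\tau_{d+1}>0$ with the following property. Take any graph of maximum degree at most $d$, with such a coloring. Take any intercepts in $\mathcal T$, and give each edge of color $i$ the weight $\tau_i$ or $-\tau_i$. Then a pairwise MRF on this graph, with support $\{0,\dots,R\}^p$, satisfies $(M_m)$.*

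Neither $R$ nor the weights depend on $p$. The weights are small, however, and each $\tau_i$ is chosen after the preceding ones.

## 4 Examples

**Regular graphs.** On a $d$-regular graph, let $\lambda_s(x)=L\exp(\rho\sum_{t\in N(s)}x_t/L)$ with $\rho>0$. Looking at the smallest $r_s$ reduces (1) to the solvability of $e^{d\rho r}<r$. If $\rho<1/(ed)$, any fixed number of moments can be exact for large $L$. If $\rho\ge1/(ed)$, two exact moments are impossible for every $L$.

**Strong correlation.** Take a single edge and $0<\rho<1/e$ in the previous example. Let $u$ be the smaller root of $u=e^{\rho u}$, and choose $r_1=r_2\in(u,1/\rho)$. The exponent $\rho v_1v_2+\sum_s(v_s-v_s\log v_s)$ is strictly concave on $[0,r_1]^2$ and is maximized at $(u,u)$. By Laplace's method and (2), the correlation under $P$ tends to $\rho u$ as $L\to\infty$. This limit approaches $1$ as $\rho\uparrow1/e$.

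**Small counts.** Fix any graph and any parameter. Keep the intercepts, divide the weights by $L$, and set $R_s=\lfloor L\rfloor$. The rates stay bounded above and below, so Proposition 2 gives exact moments for all large $L$.

**Neighborhood regression.** Under $(M_1)$ with support $\mathcal X$, the expected Poisson log-likelihood of $X_s$ given all other variables is strictly concave. Its gradient vanishes at the true coefficients, including the zeros outside $N(s)$. Under $(M_2)$, the covariance of the score also equals the Fisher information. For our distributions, the regressions of the local model [9] therefore have exactly the right population targets.

# Appendix

## A Discussion

Besag's sign restriction does not follow from any finite number of conditional moments, even for pairwise MRFs. For large counts, and without the Markov requirement, such moments impose exactly condition (1). Under truncation, by contrast, a single conditional probability restricts the graph of an MRF.

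Two questions remain open. We do not know whether the full range of Theorem 3 can be reached by exactly Markov distributions. We also do not know whether the scale $L$ must grow with $p$ on graphs of bounded degree.

## B Proofs

We use two standard facts [14]. A positive distribution on a finite product set is Markov with respect to $G$ exactly when it factorizes over cliques. A graph is chordal exactly when its nodes can be ordered so that the later neighbors of each node form a clique.

### B.1 Proof of Theorem 1

Fix all coordinates outside $A\cup B\cup\{s\}$, and write $y=x_A$ and $z=x_B$. No clique meets both $A$ and $B$, so $P(k,y,z)/P(0,y,z)=u_k(y)v_k(z)$ for some functions $u_k,v_k$. Also $\lambda_s=\xi(y)\eta(z)$, where $\xi$ and $\eta$ take $k_A$ and $k_B$ distinct positive values. Condition $(W_1)$ gives

$$e^{\xi(y)\eta(z)}-1=\sum_{k\in S_s\setminus\{0\}}u_k(y)v_k(z).$$

As a matrix in $(y,z)$, the right side has rank at most $n_s-1$.

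Let $n=\min(k_A,k_B)$, and choose distinct values $\xi_1,\dots,\xi_n$ and $\eta_1,\dots,\eta_n$. A nontrivial combination $\sum_ic_i(e^{\xi_i\eta}-1)$ is an exponential sum in $\eta$ with at most $n+1$ terms. By Rolle's theorem it has at most $n$ real zeros, and one of them is $\eta=0$. It cannot vanish at every $\eta_j$, so the left side has rank at least $n$. Hence $n_s>n$.

Suppose that $G$ has a chordless cycle of length at least four. Choose $s$ on it with the smallest $n_s$, and let $t,u$ be its neighbors on the cycle. Taking $A=\{t\}$ and $B=\{u\}$ gives $n_s>\min(n_t,n_u)$, a contradiction.

If $P$ is pairwise, the ratio $P(k,y,z)/P(0,y,z)$ factorizes even when $t$ and $u$ are adjacent. The argument then excludes every cycle. ∎

### B.2 Proof of Theorem 2

Order the nodes $1,\dots,p$ so that the later neighbors $\mathrm{pa}(v)$ of each $v$ form a clique. Let $\mathrm{ch}(v)$ be the earlier neighbors. Define recursively

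$$J_v=(m+1)^{|\mathrm{pa}(v)|}\prod_{u\in\mathrm{ch}(v)}(R_u+1),\qquad R_v=m+(m+1)J_v.$$

We seek $P(x)\propto\pi(x)\prod_vQ_v(x_v;x_{\mathrm{pa}(v)})$ on $\mathcal X$ with positive factors $Q_v$. Such a distribution is Markov. We require that $Q_v(k;\cdot)=1$ for $k\le m$, and that $Q_v$ depend on each $x_w$, $w\in\mathrm{pa}(v)$, only through $\max(x_w,m)$.

Write $\lambda=\lambda_v(x)$. The conditional probability of $X_v=k$ is proportional to $Q_v(k)H(k)\lambda^k/k!$, where

$$H(k)=\prod_{u\in\mathrm{ch}(v)}\frac{Q_u|_{x_v=k}}{Q_u|_{x_v=0}}.$$

Each $\{u\}\cup\mathrm{pa}(u)$ in this product is a clique containing $v$, so $H$ is determined by $x_{N(v)}$. Moreover $H(k)=1$ for $k\le m$. Thus $(W_m)$ and $(M_m)$ hold at $v$ if

$$\sum_{k=0}^{R_v}Q_v(k)H(k)\frac{(k)_a\lambda^{k-a}}{k!}=e^\lambda\qquad(0\le a\le m).\tag{4}$$

Fix the values $\max(x_w,m)$ for $w\in\mathrm{pa}(v)$. At most $J_v$ configurations $x_{N(v)}$ remain. Their rates are $e^{\theta_v}\gamma$ for positive numbers $\gamma$, which are distinct by rational independence. Add further distinct positive values of $\gamma$, with $H\equiv1$, until there are exactly $J_v$. Then (4) is a square linear system for $Q_v(m+1),\dots,Q_v(R_v)$.

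Suppose first that every $H$ equals $1$. The system says that $\sum_kQ_v(k)z^k/k!$ is the Hermite interpolant of $e^z$ at $0$ and at the points $e^{\theta_v}\gamma$, each with multiplicity $m+1$. It is therefore nonsingular. As $\theta_v\to-\infty$, Newton's form of the interpolant converges to the Taylor polynomial, so every $Q_v(k)$ tends to $1$.

There are finitely many such systems at $v$. By continuity, for each $\delta_v>0$ we can choose $\theta_v$ and then $\delta_{v-1}\in(0,\delta_v]$ with the following property. Whenever $|Q_u-1|\le\delta_{v-1}$ for all $u<v$, the systems have solutions with $|Q_v-1|\le\delta_v$. These choices do not involve the other intercepts.

Start from $\delta_p=1/2$ and make the choices for $v=p,\dots,1$. Then solve for $Q_1,\dots,Q_p$ in that order. All factors are positive, and later factors do not enter the conditional of an earlier node. ∎

### B.3 Proof of Proposition 1

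Let $\theta_{st}>0$. Condition on all other coordinates being zero, and write $(X,Y)=(X_s,X_t)$. Given $Y=y$, the variable $X$ has mean and variance $e^{\theta_s+\theta_{st}y}$. By Chebyshev's inequality, there is a $k$ such that $P(X>y\mid Y=y)\ge3/4$ for all $y\ge k$ in the support, and likewise with $X$ and $Y$ exchanged.

Put $u=P(X\ge k)+P(Y\ge k)$. Then

$$\tfrac34u\le P(X>Y\ge k)+P(Y>X\ge k)\le P(X\ge k,\,Y\ge k)\le\tfrac12u.$$

Hence $u=0$. Since the support is a product, $S_s$ and $S_t$ are finite.

At each node incident to a positive weight, set $r_s=\max S_s$. Condition on $x_t=r_t$ when $\theta_{st}>0$, and on $x_t=0$ otherwise. The conditional mean of $X_s$ is then the left side of (1). It is positive, and the value $0$ has positive probability, so it is strictly below $r_s$. At all other nodes, take any $r_s>e^{\theta_s}$. ∎

### B.4 Proof of Proposition 2

Constants depend only on $m,d,A,\mathcal W$ and may change from line to line. We may assume that $L$ is large. Put

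$$\ell=(m+1)^{d+1},\qquad K_s=\Big\lfloor R_s-\frac L{2A}\Big\rfloor,\qquad\mathcal B_s=\Big\{\sum_{t\in N(s)}b_t\theta_{st}:\ b_t\in\{0,\dots,m\}\Big\}.$$

Passing from $\mathcal X$ to $\mathcal X^+$ changes the extreme rates by a factor $1+O(1/L)$. Hence

$$\frac1{2A}\le\lambda_s(x)\le\Big(1-\frac1{4A^2}\Big)K_s\qquad(x\in\mathcal X^+).\tag{5}$$

**Lemma 1.** *For $0\le j\le R_s+m$ and $0\le a\le m$, there are functions $\nu_{s,j,a}$ on $\{0,\dots,R_s\}$, bounded in absolute value by $L^C$, such that*

$$\sum_x\nu_{s,j,a}(x)\,(x)_b\,e^{\beta(x-j)}=\mathbb I(a=b)\qquad(0\le b\le m,\ \beta\in\mathcal B_s).\tag{6}$$

*If $j>R_s$, they are supported in $[K_s,K_s+\ell)$. If $j\le R_s$, they are supported in $(j-\ell,j+\ell)$ and satisfy*

$$\sum_{a=0}^m(j)_a\,\nu_{s,j,a}(x)=\mathbb I(x=j).\tag{7}$$

*Proof.* Choose $\ell$ consecutive integers in $\{0,\dots,R_s\}$, starting at $x_0$. Let them contain $j$ if $j\le R_s$, and take $x_0=K_s$ otherwise. Write $F(z)=\sum_x\nu(x)z^x=z^{x_0}q(z)$. Condition (6) reads

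$$F^{(b)}(e^\beta)=\mathbb I(a=b)\,e^{\beta(j-b)}.$$

By Leibniz's rule, this is equivalent to prescribing $q^{(b)}(e^\beta)$ for $b\le m$. The prescribed values are $O(L^m)$, because $\beta=O(1/L)$ and $j,x_0=O(L)$.

There are $(m+1)|\mathcal B_s|\le\ell$ conditions, so the Hermite interpolant $q$ has degree below $\ell$. The distinct points $e^\beta$ lie in $[1/2,2]$ and are at least $c/L$ apart. The confluent Vandermonde determinant is a nonzero integer times a product of boundedly many of their differences. Cramer's rule therefore bounds the coefficients of $q$ by $L^C$.

For $j\le R_s$, replace $\nu_{s,j,0}(x)$ by $\mathbb I(x=j)-\sum_{a\ge1}(j)_a\nu_{s,j,a}(x)$. This function still satisfies (6), and (7) now holds. ∎

**Lemma 2.** *The function $f$ in (3) satisfies $\sum_{x_v}(x_v)_bf(x)=\lambda_v(x)^b\sum_{x_v}f(x)$ for all $v$ and all $b\le m$.*

*Proof.* Fix $D,j,a$, and let $I$ be the set of nodes with an arc into $v$. The corresponding term depends on $x_v$ only through

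$$\nu_{v,j_v,a_v}(x_v)\prod_{u\in I}\big(e^{a_u\theta_{uv}(x_v-j_v)}-1\big).$$

Expanding the product gives exponentials $e^{\beta(x_v-j_v)}$ with $\beta\in\mathcal B_v$. By (6), multiplying by $(x_v)_b$ and summing over $x_v$ gives $\mathbb I(a_v=b)\prod_{u\in I}(1-1)$. Only terms with $a_v=b$ and $I=\emptyset$ survive.

A surviving $D$ consists of any acyclic arc set on $G-v$, together with any set of arcs leaving $v$. Summing over the latter gives

$$\prod_{t\in N(v)}e^{b\theta_{vt}(x_t-j_t)}=\big(\lambda_v(x)/\lambda_v(j)\big)^b.$$

The index $j_v$ now occurs only in $\pi(j)(j_v)_b\,\mathbb I(j_v\le R_v+b)$. The usual Poisson shift identity gives

$$\sum_{j_v=0}^{R_v+b}\pi(j)(j_v)_b=\lambda_v(j)^b\sum_{j_v=0}^{R_v}\pi(j).$$

The powers of $\lambda_v(j)$ cancel. What remains is $\lambda_v(x)^b$ times a quantity independent of $b$. Comparing with $b=0$ proves the lemma. ∎

**Lemma 3.** *For all $x\in\mathcal X$, we have $|f(x)/\pi(x)-1|\le L^{Cp}e^{-cL}$.*

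*Proof.* First take the terms with $j\in\mathcal X$, for which all indicators in (3) equal one. If $D$ is nonempty, acyclicity gives a node $t$ with an incoming arc and no outgoing arc. The index $a_t$ then occurs only in the node factor of $t$. By (7), summing over $a_t$ forces $x_t=j_t$, and the factor of the incoming arc vanishes. If $D$ is empty, (7) forces $j=x$. These terms therefore total exactly $\pi(x)$.

Now take a nonzero term for which $O=\{s:j_s>R_s\}$ is nonempty. Move from $x$ to $j$ inside $\mathcal X^+$ by unit steps, one coordinate at a time. Raising coordinate $s$ from $k-1$ to $k$ multiplies $\pi$ by $\lambda_s/k$.

- For $s\notin O$, fewer than $\ell$ steps are needed. By (5), each multiplies $\pi$ by at most $CL$.
- For $s\in O$, we have $K_s\le x_s<K_s+\ell$. At least $cL$ upward steps are needed, and each multiplies $\pi$ by at most $1-1/(4A^2)$.

Thus $\pi(j)\le L^{Cp}e^{-cL}\pi(x)$. Each node factor is at most $L^C$ in absolute value, and each of the at most $dp$ arc factors is bounded by a constant. There are at most $L^{Cp}$ triples $(D,j,a)$. Summing proves the bound. ∎

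If $L\ge C'p\log(2p)$ with $C'$ large, the bound in Lemma 3 is at most $e^{-cL/2}$. So $f$ is positive, and $P=f/\sum_xf(x)$ satisfies (2) after $c$ is decreased. Lemma 2 gives $(M_m)$. ∎

### B.5 Proof of Theorem 3

Clearly (c) implies (b). If (b) holds, Proposition 1 gives a vector $r'$ satisfying (1) for $\theta^L$. Then $r'/L$ satisfies (1) for $\theta$, which is (a).

Assume (a), and let $\mu_s<r_s$ be the left side of (1). On the box with $R_s=\lfloor Lr_s\rfloor$, the rate of $\theta^L$ at $s$ lies between $L\exp(\theta_s-\sum_t|\theta_{st}|r_t)$ and $L\mu_s$. Proposition 2 therefore applies for a suitable $A$ and all large $L$. Given $d$ and the set of values in the statement, there are only finitely many possible gaps $r_s-\mu_s$. So the constants depend only on the stated data. This proves (c) and (2). ∎

### B.6 Proof of Theorem 4

All functions here are defined on $\{0,\dots,R\}$, and $\langle u,v\rangle=\sum_xu(x)v(x)$. Call a space $Z$ of functions *$M$-free* on a set if the functions $x^az(x)$ are linearly independent on that set, where $0\le a\le M$ and $z$ runs through a basis of $Z$. This property passes to subspaces.

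A *system of type $(M,B)$* is a finite family of pairs $(w,\lambda)$, with $w$ a positive function and $\lambda>0$, that has two properties:

1. Each pair satisfies $\langle(x)_a,w\rangle=\lambda^a\langle1,w\rangle$ for $a\le M$.
2. There are $B$ disjoint sets, called blocks, on each of which the span $Z$ of the functions $w$ is $M$-free.

A system records the unnormalized conditionals of one node and their rates. The next lemma adds an edge between two nodes.

**Lemma 4.** *For $m\ge1$, put $K=m^2+2m$, $M=K+m$ and $n=(K+1)(m+2)$. Take two systems $\{(w,\lambda)\}$ and $\{(w',\lambda')\}$ of type $(M,nB+1)$. For every sufficiently small $\tau\ne0$, there is a positive function $\psi(x,y)$ such that*

$$\{(w\,\psi(\cdot,y),\ \lambda e^{\tau y}):0\le y\le R\}\quad\text{and}\quad\{(w'\,\psi(x,\cdot),\ \lambda'e^{\tau x}):0\le x\le R\}$$

*are systems of type $(m,B)$.*

*Proof.* Write $g(x)=e^{\tau x}$. The indices $i,j$ range over $0,\dots,K$, the indices $a,b,c$ over $0,\dots,m$, and $z$ over a fixed basis of $Z$. With forward differences $\Delta$, define the symmetric array

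$$\Psi_{ia,jc}=\frac{\Delta_x^i\Delta_y^je^{\tau xy}}{i!\,j!}\bigg|_{x=a,\ y=c}.$$

We perform Steps 1–3 for both systems and use primes for the second.

*Step 1: independence.* List $0,\tau,\dots,m\tau$, each repeated $m+1$ times. The list has $K+1$ entries. For $0\le k\le K$, let $h_k(x)$ be the divided difference of $\beta\mapsto e^{\beta x}$ on the first $k+1$ entries. The $h_k$ span the same space as the functions $(x)_bg^c$. They are combinations of those functions with coefficients $O(|\tau|^{-K})$, and $h_k\to x^k/k!$ as $\tau\to0$.

Since $Z$ is $K$-free on each block, the functions $(x)_bg^cz$ are independent there for small $\tau\ne0$. Moreover, any prescribed inner products with them of size at most $\varepsilon$ are attained by a function supported on one block and of size $O(\varepsilon|\tau|^{-K})$.

Reserve one block, and split the others into $B$ groups of $n$. Within each group, assign one block to the constant function $1$, one to each function $\alpha_{ia}$ with $(i,a)\ne(0,0)$, and one to each function $\phi_j$. These functions are constructed next.

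*Step 2: the functions $\alpha$.* For $(i,a)\neq(0,0)$, let $\alpha_{ia}$ equal $1$ on its assigned blocks and $0$ elsewhere outside the reserved block. Choose its values on the reserved block so that

$$\langle\alpha_{ia},(x)_bz\rangle=\mathbb I(a=b)\,\langle(x)_{i+a},z\rangle.\tag{8}$$

Put $\alpha_{00}=1-\sum_{a\ge1}\alpha_{0a}$, which also satisfies (8). These functions do not depend on $\tau$.

*Step 3: the functions $\phi$.* We require

$$\langle g^c\phi_j,(x)_bz\rangle=\sum_{i=0}^K\Psi_{ib,jc}\,\langle(x)_{i+b},z\rangle.\tag{9}$$

For any function $F$ on the nonnegative integers, Newton's formula gives

$$(x)_bF(x)=\sum_{i\ge0}(x)_{i+b}\,\Delta^iF(b)/i!.$$

For $F=g^c(g-1)^j/j!$, the coefficient $\Delta^iF(b)/i!$ equals $\Psi_{ib,jc}$ when $i\le K$, and it is $O(|\tau|^i)$ for every $i$. Thus $(g-1)^j/j!$ satisfies (9) up to an error $O(|\tau|^{K+1})$. By Step 1, there is an exact solution with

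$$\phi_j=\mathbb I(j=0)+O(|\tau|).\tag{10}$$

We also need the functions

$$x^bzu,\qquad u\in\{1\}\cup\{\alpha_{ia}:(i,a)\ne(0,0)\}\cup\{g^c\phi_j\},\tag{11}$$

to be independent on the union of each group. By solving on the reserved block, we can find another solution $\tilde\phi_j$ of (9) that equals $1$ on its assigned blocks and $0$ on the other unreserved blocks. With $\tilde\phi_j$ in place of $\phi_j$, independence holds. Indeed, restricting a linear relation to the block of the constant function removes the terms with $u=1$. Each other block then removes its own terms, by Step 1.

The functions $(1-\varepsilon)\phi_j+\varepsilon\tilde\phi_j$ satisfy (9) for every $\varepsilon$. They give independence for all but finitely many $\varepsilon$, because for each group some minor is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$. Replace $\phi_j$ by such a combination, with $\varepsilon$ small enough to preserve (10).

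*Step 4: the potential.* Following the Boolean-sum interpolation formula of Coons and Gordon [15], set

$$\psi(x,y)=\sum_{i,a}\alpha_{ia}(x)g(y)^a\phi'_i(y)+\sum_{j,c}g(x)^c\phi_j(x)\alpha'_{jc}(y)-\sum_{i,a,j,c}\alpha_{ia}(x)\Psi_{ia,jc}\alpha'_{jc}(y).$$

As $\tau\to0$, we have $\Psi_{ia,jc}\to\mathbb I(i=j=0)$. By (10) and $\sum_a\alpha_{0a}=\sum_c\alpha'_{0c}=1$, each of the three sums tends to $1$. So $\psi>0$ for small $\tau$.

Take the inner product of $\psi(\cdot,y)$ with $(x)_bw$. The last two sums cancel by (8) and (9). Since $i+b\le M$, the first sum gives

$$\langle(x)_b,\,w\,\psi(\cdot,y)\rangle=\big(\lambda e^{\tau y}\big)^b\,\langle1,w\rangle\sum_i\lambda^i\phi'_i(y).$$

This is property 1 for the new system. Each $w\,\psi(\cdot,y)$ lies in the span of the products $zu$ from (11). Property 2 therefore holds, with the unions of the $B$ groups as blocks. The same argument applies to the second system, by the symmetry of $\Psi$. ∎

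To prove the theorem, put $(m_{d+1},B_{d+1})=(m,1)$. Working backward, let $(m_{i-1},B_{i-1})$ be the type that Lemma 4 requires in order to produce type $(m_i,B_i)$.

For each intercept $\theta_s\in\mathcal T$, restrict the Poisson mass function with mean $e^{\theta_s}$ to $\{0,\dots,R\}$. Add the signed measure on $\{0,\dots,m_0\}$ whose moments of orders $0,\dots,m_0$ equal those of the discarded tail. This correction tends to zero as $R\to\infty$, so the resulting function $w_s$ is positive for large $R$. Its span is $m_0$-free on any $m_0+1$ points. Hence one large $R$ makes each $\{(w_s,e^{\theta_s})\}$ a system of type $(m_0,B_0)$.

In round $i$, apply Lemma 4 to every edge of color $i$, with $\tau=\pm\tau_i$ as prescribed. These edges form a matching, so the applications do not interfere. An unmatched node keeps its system, which is also of type $(m_i,B_i)$.

Fix one output of the lemma for each pair of input systems and each sign. Then only finitely many systems can arise in each round, over all graphs. So $\tau_i$ can be chosen independently of the graph.

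After the last round, the system at $s$ consists of the pairs

$$\Big(w_s\prod_{t\in N(s)}\psi_{st}(\cdot,x_t),\ \lambda_s(x)\Big).$$

These are the unnormalized conditionals of $P(x)\propto\prod_sw_s(x_s)\prod_{\{s,t\}\in E}\psi_{st}(x_s,x_t)$, paired with the required rates. Property 1 is exactly $(M_m)$. ∎
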